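# The Exact Power of Gather and Scatter Scores: A Tight Hierarchy for Byzantine-Robust Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Most defenses in Byzantine-robust Federated Learning (FL) score a client by comparing its update with a few other updates at a time, hoping to catch both outliers and colluding (Sybil) clients. We determine how accurate such defenses can be. Let a fraction $\varepsilon$ of the clients be malicious, let the honest updates lie within distance $\zeta$ of their mean, and let their variance be at most $\lambda\le\varepsilon\zeta^2$ in every direction. For every fixed $k$, the best squared error of a deterministic, symmetric rule that inspects $k$ updates at a time is of order
$$(\varepsilon^2\zeta^2)^{1/k}\,(\varepsilon\lambda)^{1-1/k}.$$
A simple filter attains this error against every attack. A single attack built from BCH codes forces it on all such rules at once, however often they iterate their scores. Each layer of pre-aggregation mixing exactly triples the effective value of $k$, and a logarithmic value is necessary and sufficient to match spectral filtering.

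## 1 Introduction

In federated learning, a server trains a model by repeatedly aggregating updates computed by its clients (McMahan et al., 2017). Since one malicious update can move an average anywhere, the server needs a robust aggregation rule (Blanchard et al., 2017). With heterogeneous data, removing outliers is not enough. Colluding clients can stay inside the honest cloud and all pull in one direction (Baruch et al., 2019).

Ergisi, Massny, and Bitar (2026) address both threats with `GatScHA`. This rule multiplies a *gather* score, which penalizes isolated updates, by a *scatter* score, which penalizes updates with an overly tight neighborhood. In their experiments it survives attacks that defeat rules with optimal theoretical guarantees, although its own guarantee is weaker. They leave open the explanation of this gap and the study of attacks that balance Sybil and non-Sybil behavior.

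Both problems concern a whole family of defenses. A gather score looks at two updates at a time and a scatter score at three. Any of these scores could be replaced by a cleverer one, iterated, or combined with pre-aggregation. We therefore ask: *What is the best guarantee that any defense assembled from such scores can have?*

**Contributions** We answer this question up to constant factors at every fixed order. The answer depends on $r=\zeta^2/\lambda$, which measures how many directions the honest updates are scattered over.

- **Upper bound.** A filter whose scores involve $k$ updates at a time has squared error $O(\varepsilon\lambda(\varepsilon r)^{1/k})$ whenever $\varepsilon r\ge1$ and $\varepsilon$ is bounded away from $1/2$. It needs only a bound on the number of malicious clients.
- **Matching lower bound.** No deterministic symmetric rule of order $k$ does better. One input defeats all of them, even with unlimited computation and memory across rounds. For $k=1$ it is a Sybil attack, and for larger $k$ the collusion is spread along an expander graph. We prove this when the number of honest clients is a power of two.
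- **Consequences.** The hierarchy is strict, so triples are polynomially stronger than pairs. No pipeline of bounded order and bounded mixing depth reaches the unrestricted optimum $\Theta(\varepsilon\lambda)$. Nevertheless, pairwise scores already improve polynomially on both `GatScHA` and nearest neighbor mixing.

## 2 System Model and Related Work

### 2.1 System Model

**Notation** We write $[N]=\{1,\dots,N\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The standard basis vectors are $\boldsymbol e_u$. A *constant vector* is a multiple of the all-ones vector $\boldsymbol 1$.

**Learning Objective** Client $i\in[N]$ has a loss $\mathcal L_i:\mathbb R^d\to\mathbb R$. The server seeks a stationary point of the average $\mathcal L_{\mathcal H}$ over the honest set $\mathcal H$. In round $t$, an honest client computes a stochastic gradient $\boldsymbol g_i^{(t)}$ at $\boldsymbol\theta^{(t)}$ and sends
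$$\boldsymbol m_i^{(t)}=\beta\boldsymbol m_i^{(t-1)}+(1-\beta)\boldsymbol g_i^{(t)},\qquad \boldsymbol m_i^{(0)}=0.$$
The server computes an aggregate $\hat{\boldsymbol m}^{(t)}$ and sets $\boldsymbol\theta^{(t+1)}=\boldsymbol\theta^{(t)}-\gamma\hat{\boldsymbol m}^{(t)}$. This method is called D-SHB, or D-GD when gradients are exact and $\beta=0$.

**Threat Model** The set $\mathcal M=[N]\setminus\mathcal H$ contains at most $f$ clients, where $0<f<N/2$. They know everything, collude, and send arbitrary vectors. Throughout,
$$n=N-f,\qquad \varepsilon=f/N,\qquad \eta=1-2\varepsilon .$$

**Robust Aggregation** A rule maps updates $\boldsymbol x_1,\dots,\boldsymbol x_N$ to an estimate $\hat{\boldsymbol x}$ of the honest mean $\boldsymbol x_{\mathcal H}$. Its *error* is $\|\hat{\boldsymbol x}-\boldsymbol x_{\mathcal H}\|^2$. For $\zeta,\lambda>0$, an input is *$(\zeta,\lambda)$-admissible* if
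$$\max_{i\in\mathcal H}\|\boldsymbol x_i-\boldsymbol x_{\mathcal H}\|\le\zeta,\qquad \Sigma_{\mathcal H}\triangleq\frac1{|\mathcal H|}\sum_{i\in\mathcal H}(\boldsymbol x_i-\boldsymbol x_{\mathcal H})(\boldsymbol x_i-\boldsymbol x_{\mathcal H})^{\mathsf T}\preceq\lambda I .$$
We set $r=\zeta^2/\lambda$. The second condition implies the first with $\zeta^2=|\mathcal H|\lambda$, so only $r\le|\mathcal H|$ is of interest.

### 2.2 Related Work and Motivation

Classical rules include `Krum` (Blanchard et al., 2017), `Median` and `TrimmedMean` (Yin et al., 2018), `GeoMed` (Pillutla et al., 2022), and `CClip` (Karimireddy et al., 2021). Nearest neighbor mixing (`NNM`; Allouah et al., 2023a) brings several of them to error $O(\varepsilon\operatorname{tr}\Sigma_{\mathcal H})$, which is optimal in terms of the trace (Karimireddy et al., 2022). Under a maximal deviation bound, minimum diameter averaging gives $O(\varepsilon^2\zeta^2)$ (Farhadkhani et al., 2022). These guarantees do not improve as $\lambda$ decreases. `FoolsGold` (Fung et al., 2018), `ProDiGy` (Ergisi et al., 2025), and `GatScHA` penalize similarity, but we know of no proof that they gain from doing so.

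Spectral filters (Diakonikolas et al., 2016; Zhu et al., 2022) attain the optimal error $\Theta(\varepsilon\lambda)$. Allouah et al. (2023b, 2025) give versions for FL that need only $f$; see also Gaucher et al. (2026). Closest to our upper bound are the scores of Dong et al. (2019), which interpolate between norms and top eigenvectors, and the logarithmic matrix powers of Diakonikolas et al. (2022). We borrow matrix-power scores and the filtering template from this literature. What is new is the sharp guarantee at each fixed power.

Lower bounds are known for particular estimators, such as the geometric median (Lai et al., 2016) and `Krum` (Bareilles et al., 2026), and for the affine-equivariant class (Chen & Cherapanamjeri, 2023). Dong et al. (2019) remark informally that a collective bias is hard to detect from a few samples at once. To our knowledge, this had not been proved or quantified.

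Our lower bound uses the covering principle for anonymous networks (Angluin, 1980), in a model resembling graph neural networks with local pattern counts (Barceló et al., 2021). The use of BCH codes to combine spectral expansion with control of short cycles comes from Alon (1994) and Alon and Kahale (1998).

## 3 Robust Aggregation with Scores of Bounded Order

### 3.1 A Framework for Score-Based Rules

Every client and every coordinate carries a *label*, which may hold any amount of information. Initially all labels are equal. The *view* of a tuple $(i_1,\dots,i_k)\in[N]^k$ consists of the labels of these clients, in order, and the multiset
$$\{\!\{(\text{label of }u,\ x_{i_1u},\dots,x_{i_ku}):u\in[d]\}\!\}.$$
A view determines all distances, inner products, and sign agreements within the tuple.

**Definition 3.1.** A rule of *order $k$* is a finite sequence of steps of the following kinds. Each step applies one arbitrary function, the same for all clients or for all coordinates.

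1. *Client step:* the new label of client $i$ is a function of the multiset of views of all $k$-tuples with $i_1=i$.
2. *Coordinate step:* the new label of coordinate $u$ is a function of its old label and of $\{\!\{(\text{label of }i,\ x_{iu}):i\in[N]\}\!\}$.
3. *Mixing step:* each $\boldsymbol x_i$ is replaced by $\sum_j\omega_{ij}\boldsymbol x_j$, where $\omega_{ij}\in\mathbb R$ is a function of the view of $(i,j)$.
4. *Reset step:* the original updates are restored and the labels are kept.

The output is the vector of final coordinate labels, which must be real numbers. The rule has *depth $s$* if it never performs more than $s$ mixing steps without a reset. Its *effective order* is $K=3^sk$.

With ties shared equally, the definition covers the usual defenses.

- `Median`, `TrimmedMean`, `CClip`, and the Weiszfeld iterations for `GeoMed` have order 1.
- `Krum` and the gather score have order 2, and `NNM` has order 2 and depth 1.
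- `GatScHA` and `ProDiGy` have order 3, because the variance of the neighborhood of $i$ is a sum over pairs of neighbors of $i$.

**Instantiating the Framework** For weights $w\in[0,1]^N$, let $W=\sum_iw_i$ and
$$\boldsymbol\mu_w=\frac1W\sum_iw_i\boldsymbol x_i,\qquad \boldsymbol y_i=\boldsymbol x_i-\boldsymbol\mu_w,\qquad S_w=\sum_iw_i\boldsymbol y_i\boldsymbol y_i^{\mathsf T}.$$
The *cycle score* of client $i$ is
$$\tau_i=\boldsymbol y_i^{\mathsf T}S_w^{K-1}\boldsymbol y_i=\sum_{i_2,\dots,i_K}w_{i_2}\cdots w_{i_K}\langle\boldsymbol y_i,\boldsymbol y_{i_2}\rangle\langle\boldsymbol y_{i_2},\boldsymbol y_{i_3}\rangle\cdots\langle\boldsymbol y_{i_K},\boldsymbol y_i\rangle. \tag{1}$$
High scores are suspicious. For $K=1$, the score measures distance from the center. For $K=2$, it also grows when many clients are aligned with $i$. For $K=3$, it grows further when those clients are aligned with one another, which is the situation a scatter score targets.

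> **Algorithm 1** `CycleFilter`
>
> **Require:** updates $\boldsymbol x_1,\dots,\boldsymbol x_N$, bound $f$, integer $K\ge1$.
>
> Start from $w=\boldsymbol 1$ and repeat:
> 1. Compute the scores (1) and $\tau_{\max}=\max\{\tau_i:w_i>0\}$. If $\tau_{\max}=0$, **return** $\boldsymbol\mu_w$.
> 2. Choose $0\le v\le w$ of total mass $\min\{W,5f\}$ by taking the highest scores first. Share mass among tied clients in proportion to $w$.
> 3. Set $w_i'=w_i-v_i\tau_i/\tau_{\max}$ for all $i$.
> 4. If $\sum_iw_i'<N-2f$, **return** $\boldsymbol\mu_w$. Otherwise set $w\leftarrow w'$.

**Complexity** The scores depend only on pairwise distances, which cost $O(N^2d)$ to compute once. There are at most $2f+1$ iterations. Each costs $O(N^2)$ for $K\le2$ and $O(N^3\log K)$ otherwise. For large $d$, the cost is therefore of the same order as that of `GatScHA`.

### 3.2 Theoretical Guarantees

All proofs are in Appendix A. The first two theorems form our main result.

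**Theorem 3.2 (Robustness of `CycleFilter`).** *On every $(\zeta,\lambda)$-admissible input, Algorithm 1 has error at most*
$$\mathcal E_K\triangleq\frac{2000}{\eta^3}\,\varepsilon\lambda\,\max\{1,(30\varepsilon r)^{1/K}\}.$$
*Whenever $K=3^sk$, it can be implemented as a rule of order $k$ and depth $s$.*

**Theorem 3.3 (A universal attack).** *Let $n$ be a power of two and let $1/\varepsilon\le r\le n$. For every $K\ge1$, there is one $(\zeta,\lambda)$-admissible input, in dimension $d<4r$, on which every rule of effective order at most $K$ has error at least*
$$\frac1{40K^2}\,\varepsilon\lambda\,(\varepsilon r)^{1/K}. \tag{2}$$

For fixed $K$ and $\eta$, the bounds match in $\varepsilon$, $\zeta$, and $\lambda$. The lower bound holds even for rules that know $\zeta$ and $\lambda$. In the excluded range $r<1/\varepsilon$, the known guarantee $O(\varepsilon^2\zeta^2)$ is already $O(\varepsilon\lambda)$, so there is no gap to spectral filtering.

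Two consequences do not involve $\zeta$. Following Allouah et al. (2023b), call $\kappa$ a *spectral coefficient* of a rule if its error is at most $\kappa\|\Sigma_{\mathcal H}\|$ on all inputs in all dimensions. Spectral filters have $\kappa=O(\varepsilon)$.

**Corollary 3.4 (The order needed for optimality).** *Let $\varepsilon\le1/3$.*

*(a) If $f\ge2$ and $n$ is a power of two, the best spectral coefficient at effective order $K$ is $\Theta_K(\varepsilon f^{1/K})$.*

*(b) Effective order $O(\log f)$ suffices for $\kappa=O(\varepsilon)$. Conversely, for every $C$ there are $c_0>0$ and infinitely many $f$ such that, with $N=3f$, no rule of effective order at most $c_0\log f$ has $\kappa\le C$.*

**Corollary 3.5 (Bounded covariance).** *Let $n=8f$ be a power of two and let $36\le D\le4n$. Over inputs of dimension at most $D$ with $\Sigma_{\mathcal H}\preceq I$, the best worst-case Euclidean distance $\|\hat{\boldsymbol x}-\boldsymbol x_{\mathcal H}\|$ at effective order $K$ is $\Theta_K(D^{1/(2K)})$.*

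In particular, pairwise scores need not lose the familiar factor $\sqrt D$. Their true price is $D^{1/4}$.

For training, we assume the following about the honest clients.

- **(A1)** $\mathcal L_{\mathcal H}$ is $L$-smooth, and $\Delta\triangleq\mathcal L_{\mathcal H}(\boldsymbol\theta^{(1)})-\inf\mathcal L_{\mathcal H}$ is finite.
- **(A2)** At every $\boldsymbol\theta$, the honest gradients satisfy the two admissibility conditions.
- **(A3)** Given the past, the honest stochastic gradients are independent and unbiased, with variance at most $\sigma^2$.

**Theorem 3.6 (The error floor of training).** *Under (A1)–(A3), Algorithm 1 has the following guarantees.*

*(a) D-GD with $\gamma=1/L$ gives $\frac1T\sum_{t=1}^T\|\nabla\mathcal L_{\mathcal H}(\boldsymbol\theta^{(t)})\|^2\le\mathcal E_K+2L\Delta/T$.*

*(b) D-SHB with $1-\beta=T^{-1/2}$ and $\gamma=(1-\beta)/(2L)$ gives*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal L_{\mathcal H}(\boldsymbol\theta^{(t)})\|^2\le4\mathcal E_K+O\!\left(\frac{L\Delta+(1/n+\varepsilon f/\eta^3)\sigma^2}{\sqrt T}\right).$$

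*(c) Conversely, for the parameters of Theorem 3.3, there are quadratic losses satisfying (A1)–(A3) with $\sigma=0$ and the following property. Start from $\boldsymbol\theta^{(1)}=0$, and use any $\beta$, any $\gamma$, and any rules of effective order at most $K$, which may keep their labels between rounds. Then $\|\nabla\mathcal L_{\mathcal H}(\boldsymbol\theta^{(t)})\|^2$ is at least (2) in every round. The malicious clients simply follow the protocol on fixed losses of their own.*

## 4 Evaluation of Existing Defenses

Theorem 3.3 limits the best rule of each order. The rules in current use are far from that limit, as one explicit attack shows.

**Proposition 4.1.** *Let $f\ge2$ and $n\ge f+2$. Let $n$ honest clients send $\boldsymbol x_i=\zeta\boldsymbol e_i$, and let $f$ malicious clients send $\boldsymbol x_j=\frac\zeta2(\boldsymbol e_0+\boldsymbol e_j)$. This input is $(\zeta,\zeta^2/n)$-admissible. Under any tie-breaking, `GatScHA` has error at least $\varepsilon^2\zeta^2/8$ on it. So does `NNM` followed by `Median`, `TrimmedMean`, `GeoMed`, or `Krum`.*

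Table 1: Worst-case error for fully scattered honest updates ($r=n$, a power of two) and constant $\varepsilon$.

| Rule | Error |
|---|---|
| `GatScHA`, or `NNM` followed by a rule above | $\Omega(\zeta^2)$ |
| Best rule of order 1 | $\Theta(\zeta^2)$ |
| Best rule of order 2 (pairs) | $\Theta(\zeta^2/N^{1/2})$ |
| Best rule of order 3 (triples) | $\Theta(\zeta^2/N^{2/3})$ |
| Best rule of order 2 and depth 1 | $\Theta(\zeta^2/N^{5/6})$ |
| Best unrestricted rule (known) | $\Theta(\zeta^2/N)$ |

The table supports the intuition behind scatter scores: comparing a client's neighbors with one another achieves what no treatment of its own distances can. An analysis in terms of $\zeta$ or $\operatorname{tr}\Sigma_{\mathcal H}$ alone cannot reveal this benefit, because its worst cases are one-dimensional.

## 5 Limitations and Discussion

The lower bound concerns deterministic rules that treat clients symmetrically and coordinates symmetrically. It does not cover rules that attach indices or independent random numbers to clients or coordinates, such as bucketing or the randomly initialized power method. Nor does it cover exhaustive subset search. The hard input is exactly regular. For a continuous rule the error persists on nearby inputs, but we make no claim about random honest data.

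`CycleFilter` is optimal for its order and does not improve on spectral filtering. Our results show that the advantage of spectral methods is real and cannot be recovered by redesigning scores of bounded order.

The constants are not optimized, and we report no experiments. In particular, our bounds are asymptotic and do not predict the accuracies measured by Ergisi et al. (2026) with twenty clients. We leave open the removal of the factor $K^2$ and of the power-of-two condition from Theorem 3.3.

## 6 Conclusion

The power of a score-based defense is governed by one number, its effective order. We determined the optimal error at every fixed order, for a single aggregation and for the whole training process. The matching attacks range from exact duplication to collusion spread so thinly that every small group of clients looks honest.

## References

Allouah, Y., Farhadkhani, S., Guerraoui, R., Gupta, N., Pinot, R., and Stephan, J. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. *AISTATS*, 2023a.

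Allouah, Y., Guerraoui, R., Gupta, N., Pinot, R., and Stephan, J. On the privacy-robustness-utility trilemma in distributed learning. *ICML*, 2023b.

Allouah, Y., Guerraoui, R., and Stephan, J. Towards trustworthy federated learning with untrusted participants. *ICML*, 2025.

Alon, N. Explicit Ramsey graphs and orthonormal labelings. *Electron. J. Combin.*, 1994.

Alon, N. and Kahale, N. Approximating the independence number via the ϑ-function. *Math. Program.*, 1998.

Angluin, D. Local and global properties in networks of processors. *STOC*, 1980.

Barceló, P., Geerts, F., Reutter, J., and Ryschkov, M. Graph neural networks with local graph parameters. *NeurIPS*, 2021.

Bareilles, G., Bouaziz, W., Fageot, J., and El-Mhamdi, E.-M. Byzantine machine learning: MultiKrum and an optimal notion of robustness. arXiv:2602.03899, 2026.

Baruch, G., Baruch, M., and Goldberg, Y. A little is enough: Circumventing defenses for distributed learning. *NeurIPS*, 2019.

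Blanchard, P., El Mhamdi, E. M., Guerraoui, R., and Stainer, J. Machine learning with adversaries: Byzantine tolerant gradient descent. *NeurIPS*, 2017.

Carlitz, L. and Uchiyama, S. Bounds for exponential sums. *Duke Math. J.*, 1957.

Chen, Z. and Cherapanamjeri, Y. Statistical barriers to affine-equivariant estimation. arXiv:2310.10758, 2023.

Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A., and Stewart, A. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.

Diakonikolas, I., Kane, D., Kongsgaard, D., Li, J., and Tian, K. Clustering mixture models in almost-linear time via list-decodable mean estimation. *STOC*, 2022.

Dong, Y., Hopkins, S. B., and Li, J. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. *NeurIPS*, 2019.

Ergisi, S., Maßny, L., and Bitar, R. ProDiGy: Proximity- and dissimilarity-based Byzantine-robust federated learning. *FLTA*, 2025.

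Ergisi, S., Massny, L., and Bitar, R. Breaking BAD: Heterogeneous Byzantine-robust federated learning via gather and scatter scores. *NeurIPS*, 2026.

Farhadkhani, S., Guerraoui, R., Gupta, N., Pinot, R., and Stephan, J. Byzantine machine learning made easy by resilient averaging of momentums. *ICML*, 2022.

Fung, C., Yoon, C. J. M., and Beschastnikh, I. Mitigating Sybils in federated learning poisoning. arXiv:1808.04866, 2018.

Gaucher, R., Dieuleveut, A., and Hendrikx, H. From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity. arXiv:2602.03329, 2026.

Karimireddy, S. P., He, L., and Jaggi, M. Learning from history for Byzantine robust optimization. *ICML*, 2021.

Karimireddy, S. P., He, L., and Jaggi, M. Byzantine-robust learning on heterogeneous datasets via bucketing. *ICLR*, 2022.

Lai, K. A., Rao, A. B., and Vempala, S. Agnostic estimation of mean and covariance. *FOCS*, 2016.

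Lubotzky, A., Phillips, R., and Sarnak, P. Ramanujan graphs. *Combinatorica*, 1988.

Marcus, A., Spielman, D., and Srivastava, N. Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Ann. of Math.*, 2015.

McMahan, B., Moore, E., Ramage, D., Hampson, S., and Agüera y Arcas, B. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

Pillutla, K., Kakade, S. M., and Harchaoui, Z. Robust aggregation for federated learning. *IEEE Trans. Signal Process.*, 2022.

Yin, D., Chen, Y., Ramchandran, K., and Bartlett, P. Byzantine-robust distributed learning: Towards optimal statistical rates. *ICML*, 2018.

Zhu, B., Jiao, J., and Steinhardt, J. Robust estimation via generalized quasi-gradients. *Information and Inference*, 2022.

## A Proofs

We use the following standard fact several times.

**Proposition A.1 (Removing weight).** *If $0\le w'\le w$ have total masses $0<W'\le W$, then*
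$$\|\boldsymbol\mu_{w'}-\boldsymbol\mu_w\|^2\le\|S_w\|\,(1/W'-1/W).$$

*Proof.* We have $\boldsymbol\mu_{w'}-\boldsymbol\mu_w=\sum_i(w_i'/W'-w_i/W)\boldsymbol y_i$. By Cauchy–Schwarz, its squared inner product with any unit vector is at most
$$\|S_w\|\sum_{i:w_i>0}\frac{(w_i'/W'-w_i/W)^2}{w_i}=\|S_w\|\Big(\sum_{i:w_i>0}\frac{w_i'^2}{w_iW'^2}-\frac1W\Big).$$
Now use $w_i'^2/w_i\le w_i'$. □

### A.1 Proof of Theorem 3.2

Set
$$\Lambda=N\lambda,\qquad \Gamma=200/\eta^2,\qquad \Phi=\max\{1,(30\varepsilon r)^{1/K}\}.$$
Let $W_{\mathcal H}$ and $W_{\mathcal M}$ be the honest and malicious masses of $w$. Call $w$ *balanced* if $|\mathcal H|-W_{\mathcal H}\le|\mathcal M|-W_{\mathcal M}$. The initial weights are balanced. Balanced weights satisfy $W_{\mathcal H}-W_{\mathcal M}\ge N-2f=\eta N$, and hence
$$W_{\mathcal H}\ge N-2f,\qquad W_{\mathcal M}/W_{\mathcal H}\le1-\eta. \tag{3}$$

**Lemma A.2.** *If $w$ is balanced and $\|S_w\|>\Gamma\Lambda\Phi$, then $\tau_{\max}>0$ and $w'$ is balanced.*

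*Proof.* The first claim holds because $\sum_iw_i\tau_i=\operatorname{tr}S_w^K>0$.

Write $A=S_w^{K-1}$, with $A=I$ for $K=1$, and $\|\boldsymbol y\|_A^2=\boldsymbol y^{\mathsf T}A\boldsymbol y$. Define
$$B=\sum_{i\in\mathcal M}w_i\tau_i,\qquad \boldsymbol\nu=\frac1{W_{\mathcal H}}\sum_{i\in\mathcal H}w_i\boldsymbol y_i,\qquad \boldsymbol z_i=\boldsymbol y_i-\boldsymbol\nu\quad(i\in\mathcal H).$$
Since $\sum_{i\in\mathcal M}w_i\boldsymbol y_i=-W_{\mathcal H}\boldsymbol\nu$, Cauchy–Schwarz gives
$$W_{\mathcal H}^2\|\boldsymbol\nu\|_A^2\le W_{\mathcal M}B. \tag{4}$$
The vector $\boldsymbol z_i$ is the deviation of $\boldsymbol x_i$ from the weighted honest mean. Admissibility therefore gives $\|\boldsymbol z_i\|\le2\zeta$ and $\sum_{i\in\mathcal H}w_i\boldsymbol z_i\boldsymbol z_i^{\mathsf T}\preceq\Lambda I$.

**The malicious score is large.** Split $A=A_{\rm lo}+A_{\rm hi}$ according to whether the eigenvalue of $S_w$ is at most $\Gamma\Lambda$ or larger. Let $Q=\operatorname{tr}(A_{\rm hi}S_w)$. Then
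$$\sum_{i\in\mathcal H}w_i\|\boldsymbol z_i\|^2_{A_{\rm hi}}\le\Lambda\operatorname{tr}A_{\rm hi}\le Q/\Gamma. \tag{5}$$
By (3), (4), and (5),
$$Q=\sum_iw_i\|\boldsymbol y_i\|_{A_{\rm hi}}^2\le B+W_{\mathcal H}\|\boldsymbol\nu\|_A^2+Q/\Gamma\le2B+Q/\Gamma .$$
Thus $Q/\Gamma\le2B/(\Gamma-1)$ and $Q\le3B$. The hypothesis and the identity $\varepsilon r\Lambda=f\zeta^2$ now give
$$3B\ge Q\ge\|S_w\|^K>30\,\Gamma f\zeta^2(\Gamma\Lambda)^{K-1}. \tag{6}$$

**The selected honest deviations are small.** The mass of $v$ is at most $5f$. We use this on $A_{\rm lo}$, use (5) on $A_{\rm hi}$, and then apply (6):
$$R\triangleq\sum_{i\in\mathcal H}v_i\|\boldsymbol z_i\|_A^2\le20f\zeta^2(\Gamma\Lambda)^{K-1}+\frac Q\Gamma\le\frac{4B}{\Gamma-1}\le\frac{\eta^2B}{49}.$$
Let $P=\sum_{i\in\mathcal H}v_i\tau_i$. The triangle inequality yields
$$\sqrt P\le\Big(\sum_{i\in\mathcal H}v_i\Big)^{1/2}\|\boldsymbol\nu\|_A+\frac\eta7\sqrt B. \tag{7}$$

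**Comparison.** It suffices to show $P\le\sum_{i\in\mathcal M}v_i\tau_i$.

If $W\le5f$, then $v=w$ and the malicious sum equals $B$. By (3), (4), and (7),
$$\sqrt P\le(\sqrt{1-\eta}+\eta/7)\sqrt B\le\sqrt B.$$

If $W>5f$, then $W_{\mathcal H}>4f$. By (4) and (7), $\sqrt P\le(\sqrt{5/16}+1/7)\sqrt B$, so $P\le B/2$. The vector $v$ maximizes $\sum_iv_i\tau_i$ among all $0\le v\le w$ of mass at most $5f$, and the malicious part of $w$ is one such vector. Hence $\sum_iv_i\tau_i\ge B$, and the malicious sum is at least $B-P\ge P$. □

**Termination.** Consider the clients of positive weight with score $\tau_{\max}$. If their mass is at most $5f$, their weights become zero. Otherwise $w'$ has lost mass $5f$ and the algorithm returns. Accepted weights have mass at least $N-2f$, so at most $2f$ of them are zero. There are thus at most $2f+1$ iterations.

**Error.** By Lemma A.2 and (3), the algorithm cannot return before it reaches balanced weights $w^\circ$ with $\|S_{w^\circ}\|\le\Gamma\Lambda\Phi$. Let $w^\circ_{\mathcal H}$ be their honest part, and let $w\le w^\circ$ be the returned weights. Apply Proposition A.1 to the three pairs
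$$w\le w^\circ,\qquad w^\circ_{\mathcal H}\le w^\circ,\qquad w^\circ_{\mathcal H}\le\boldsymbol 1_{\mathcal H}.$$
All masses lie in $[N-2f,N]$, so each difference of reciprocals is at most $2f/(\eta N^2)$. Therefore
$$\|\hat{\boldsymbol x}-\boldsymbol x_{\mathcal H}\|^2\le\frac{2f}{\eta N^2}\Big(2\sqrt{\Gamma\Lambda\Phi}+\sqrt\Lambda\Big)^2\le\frac{2000}{\eta^3}\,\varepsilon\lambda\Phi .$$

**Implementation.** Store $w_i$ in the client labels and $\boldsymbol\mu_w$ in the coordinate labels. By (1), a client step of order $k$ computes $\boldsymbol y_i^{\mathsf T}S_w^{k-1}\boldsymbol y_i$.

A mixing step with $\omega_{ij}=w_j\langle\boldsymbol y_i,\boldsymbol y_j\rangle$ replaces $\boldsymbol x_i$ by $S_w\boldsymbol y_i$, because $\sum_jw_j\boldsymbol y_j=0$. The new vectors have weighted mean zero, and their matrix $S$ equals $S_w^3$. After $s$ such steps, each using the current vectors, the vectors are $S_w^{(3^s-1)/2}\boldsymbol y_i$ and their matrix is $S_w^{3^s}$. The client step then computes $\boldsymbol y_i^{\mathsf T}S_w^{3^sk-1}\boldsymbol y_i=\tau_i$.

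After a reset, a coordinate step records the multiset of all pairs $(w_i,\tau_i)$. A client step uses it to carry out lines 2–4, freezing the weights if the algorithm returns. We repeat this $2f+1$ times and output $\boldsymbol\mu_w$. □

### A.2 Proof of Theorem 3.3

We first describe inputs on which all rules of low order are blind. We then construct such an input with few attackers and small honest covariance.

**Homogeneous systems.** Consider finite sets $V,U$ and $q$ bijections $\pi_a:V\to U$. A *word* is an alternating composition $\cdots\pi_{a_3}\pi_{a_2}^{-1}\pi_{a_1}$. Words of odd length map $V$ to $U$, and words of even length map $V$ to itself. We identify words that define the same map.

The system is *$K$-homogeneous* if every word of even length at most $2K$ fixes either all points of $V$ or none. In that case, two distinct words of equal parity and length at most $K$ differ at every point.

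Let $\mathcal W_\rho$ be the set of words of odd length at most $\rho$, and take $U$ as the set of coordinates. A state of a rule is *regular of radius $\rho$* if the following hold.

- Each $g\in V$ is assigned to exactly $c$ *active* clients, whose update is
$$\boldsymbol x_g=\alpha\boldsymbol 1+\sum_{\psi\in\mathcal W_\rho}\varphi(\psi)\,\boldsymbol e_{\psi(g)},$$
where the numbers $\alpha$ and $\varphi(\psi)$ do not depend on $g$.
- All other clients are *passive* and hold one common constant vector.
- All active clients share a label, as do all passive clients and all coordinates.

**Lemma A.3.** *In a $K$-homogeneous system, a rule of effective order at most $K$ that starts from a regular state of radius 1 keeps the state regular. In particular, it outputs a constant vector.*

*Proof.* Let the rule have order $k$ and depth $s$. We show that mixing at most triples the radius and that client and coordinate steps preserve it. Resets restore radius 1. Thus $\rho\le3^s$ throughout, and $k\rho\le K$.

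**Coordinate steps.** The words in $\mathcal W_\rho$ are bijections that differ everywhere. In any coordinate, the active entries therefore consist of $c$ copies of $\alpha+\varphi(\psi)$ for each $\psi$, and copies of $\alpha$ otherwise. So all coordinates receive the same label. This also shows that the sum of the active updates is a constant vector.

**Client steps.** Define the *shape* of $(g_1,\dots,g_k)\in V^k$ as the set of true equations of the form
$$\psi(g_j)=\psi'(g_{j'}),\qquad \psi,\psi'\in\mathcal W_\rho,\quad j,j'\in[k].$$
The shape specifies which of the coordinates $\psi(g_j)$ coincide, so it determines the view.

Fix any set $E$ of equations of this form. We claim that the number of tuples with $g_1=g$ that satisfy $E$ does not depend on $g$.

Regard $E$ as a multigraph on $[k]$, with loops allowed. Each edge expresses one endpoint as the image of the other under an even word of length at most $2\rho$. Choose a spanning forest, say with $p$ components. Its equations have exactly $|V|^{p-1}$ solutions with $g_1=g$.

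Each remaining edge closes a cycle of at most $k$ edges. Given the forest equations, that edge holds exactly when a certain even word fixes one of the $g_j$. This word depends only on $E$ and the forest, and has length at most $2k\rho\le2K$. By homogeneity, it fixes all points or none. The count is thus $|V|^{p-1}$ for every $g$, or zero for every $g$, as claimed.

By inclusion–exclusion, the number of tuples with $g_1=g$ and any exact shape is also independent of $g$. The same holds for shorter tuples. Passing from points of $V$ to clients multiplies these counts by powers of $c$. Placing passive clients in prescribed positions multiplies them by further factors independent of $g$. Hence all active clients see the same multiset of views. The passive clients do too, since they have identical updates and labels.

**Mixing steps.** Here $3\rho\le K$. Fix an active client at $g$ and consider a second client.

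If it is active at $\chi(g)$, for an even word $\chi$ of length at most $2\rho$, then $\chi$ is unique. The shape of the pair depends only on $\chi$, because its equations involve words of length at most $4\rho\le2K$. Call the resulting coefficient $\omega_\chi$. All other active clients give a single shape and a single coefficient $\omega_0$. All passive clients give a single coefficient as well.

The new update is therefore a constant vector, independent of $g$, plus
$$c\sum_\chi(\omega_\chi-\omega_0)\,\boldsymbol x_{\chi(g)}.$$
This has the required form with radius $3\rho$. A passive client gives all active clients the same coefficient, so its new update is again a common constant vector. □

**Parameters.** Let $q\ge1$ be the largest power of two with $q^K\le\varepsilon r$, and put $m=q^K$. Then $m\le f$. Let $c$ be the largest power of two with $cm\le f$, and set
$$\ell=\min\Big\{q,\frac n{cm}\Big\},\qquad b^2=\frac{n\lambda}{5K^2cq}.$$
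Since $n$ is a power of two, so is $\ell$. Our choices give
$$q>\tfrac12(\varepsilon r)^{1/K},\qquad cm>f/2,\qquad n/c<2r. \tag{8}$$
The last inequality follows from $c>f/(2\varepsilon r)=N/(2r)$.

**The system.** Suppose $q\ge2$. Let $Z$ be an additive subgroup of $\mathbb F_q$ of index $\ell$, and define the groups
$$G_{\mathcal M}=\mathbb F_q^K,\qquad G_{\mathcal H}=\mathbb F_q^K\times(\mathbb F_q/Z),$$
of sizes $m$ and $\ell m$. For $a\in\mathbb F_q$, let
$$h_{\mathcal M}(a)=(a,a^3,\dots,a^{2K-1}),\qquad h_{\mathcal H}(a)=\big(h_{\mathcal M}(a),\,a^{2K+1}+Z\big).$$
Both $V$ and $U$ are copies of the disjoint union $G_{\mathcal M}\sqcup G_{\mathcal H}$. The map $\pi_a$ adds $h_{\mathcal M}(a)$ on the first part and $h_{\mathcal H}(a)$ on the second.

For $q=1$, let both groups be trivial and let the single bijection be the identity. Homogeneity and the bound (9) below are then immediate.

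To check homogeneity for $q\ge2$, take an even word of length at most $2K$. Let $J$ be the set of letters that occur in it an odd number of times. Then $|J|$ is even and at most $2K$. On each group, the word is the translation by $\sum_{a\in J}h(a)$. If $J$ is empty, it fixes every point.

Otherwise $J$ contains a nonzero element. Suppose $\sum_{a\in J}h_{\mathcal M}(a)=0$. Squaring in characteristic two gives $\sum_{a\in J}a^j=0$ for all $1\le j\le2K$. This contradicts the invertibility of the Vandermonde matrix of the nonzero elements of $J$. So the translation is nonzero on $G_{\mathcal M}$, hence also on $G_{\mathcal H}$, and it fixes no point.

**The input.** The dimension is $d=(\ell+1)m\le2n/c<4r$. For each $g\in V$, let $c$ active clients send
$$\boldsymbol x_g=b\sum_a\boldsymbol e_{\pi_a(g)}.$$
They are honest if $g\in G_{\mathcal H}$ and malicious otherwise. The remaining $n-c\ell m$ honest clients and $f-cm$ malicious clients are passive. They send the mean of all active updates, $\boldsymbol z=(bq/d)\boldsymbol 1$. This is a regular state of radius 1.

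**Deviation.** All updates have nonnegative entries and squared norm at most $b^2q$. By (8),
$$\|\boldsymbol x_i-\boldsymbol x_{\mathcal H}\|^2\le2b^2q=\frac{2n\lambda}{5K^2c}\le r\lambda=\zeta^2 .$$

**Covariance.** We use the Weil–Carlitz–Uchiyama bound (Carlitz & Uchiyama, 1957): if $q$ is a power of two and $P\in\mathbb F_q[X]$ has odd degree, then
$$\Big|\sum_{a\in\mathbb F_q}(-1)^{\operatorname{Tr}P(a)}\Big|\le(\deg P-1)\sqrt q .$$

The vectors $\boldsymbol x_g/b$ with $g\in G_{\mathcal H}$ are the rows of the adjacency matrix of a Cayley graph on $G_{\mathcal H}$, padded with zeros. The eigenvectors of this matrix are the characters of $G_{\mathcal H}$. A nontrivial character takes the value $(-1)^{\operatorname{Tr}P(a)}$ at $h_{\mathcal H}(a)$, for a nonzero polynomial $P$ of odd degree at most $2K+1$. Its eigenvalue is therefore at most $2K\sqrt q$ in absolute value.

Centering removes the trivial character. So the covariance of the active honest clients satisfies
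$$\|\Sigma_{\rm act}\|\le4K^2b^2q/(\ell m). \tag{9}$$
Their mean $\boldsymbol x_{\rm act}$ equals $bq/(\ell m)$ on $G_{\mathcal H}$ and zero elsewhere, which gives
$$\|\boldsymbol x_{\rm act}-\boldsymbol z\|^2=\frac{b^2q^2}{\ell(\ell+1)m}.$$
They make up a fraction $p=c\ell m/n$ of the honest clients. Hence
$$\|\Sigma_{\mathcal H}\|\le p\|\Sigma_{\rm act}\|+p(1-p)\|\boldsymbol x_{\rm act}-\boldsymbol z\|^2 .$$
The first term is at most $4K^2cb^2q/n$. The second vanishes unless $p<1$. In that case $\ell=q$, and it is at most $cb^2q/n$. Altogether, $\|\Sigma_{\mathcal H}\|\le5K^2cb^2q/n=\lambda$.

**Error.** The vector $\boldsymbol x_{\mathcal H}$ takes one value on the $\ell m$ coordinates of $G_{\mathcal H}$ and another on the $m$ coordinates of $G_{\mathcal M}$. These values differ by $cbq/n$. Its squared distance from every constant vector is thus at least
$$\frac{\ell m}{\ell+1}\Big(\frac{cbq}n\Big)^2\ge\frac{\lambda\,cm\,q}{10K^2n}\ge\frac{\varepsilon\lambda(\varepsilon r)^{1/K}}{40K^2},$$
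where the last step uses (8). Lemma A.3 completes the proof. □

### A.3 Proofs of Corollaries 3.4 and 3.5

**Upper bounds in Corollary 3.4.** Every input is admissible for any $\lambda>\|\Sigma_{\mathcal H}\|$ with $r=N$. Theorem 3.2 gives $\kappa=O(\varepsilon(30f)^{1/K})$. This is $O(\varepsilon)$ once $K\ge\log_2(30f)$.

**Lower bound in (a).** Apply Theorem 3.3 with $r=n$, for which $\varepsilon r\ge f/2\ge1$.

**Lower bound in (b).** Fix a prime $p\equiv1\pmod4$ with $q=p+1>12C$. We use two published results.

- For infinitely many $f$, there is a connected $q$-regular bipartite graph with $f$ vertices per side, girth at least $\frac43\log_pf-1$, and all nontrivial eigenvalues at most $2\sqrt p$ in absolute value (Lubotzky et al., 1988).
- Such a graph has a 2-lift with the same eigenvalue bound (Marcus et al., 2015). Lifting does not decrease the girth.

Take the disjoint union of the graph and its lift, and split its edges into $q$ perfect matchings $\pi_a$. After cancelling adjacent equal letters, an even word is either empty or traces a nonbacktracking walk. Such a walk cannot close if it is shorter than the girth. The system is therefore $K$-homogeneous whenever $2K<\frac43\log_pf-1$.

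Let each left vertex be one client, who sends the indicator vector of its neighborhood. The $2f$ clients of the lift are honest. As in (9), $\|\Sigma_{\mathcal H}\|\le4q/(2f)$. The squared distance from $\boldsymbol x_{\mathcal H}$ to the constant vectors is $\frac{2f}3\big(\frac q{2f}\big)^2=\frac{q^2}{6f}$. By Lemma A.3, $\kappa\ge q/12>C$. □

**Corollary 3.5.** For the lower bound, apply Theorem 3.3 with $\varepsilon=1/9$, $\lambda=1$, and $r=D/4$.

For the upper bound, Markov's inequality shows that at most $f$ honest clients have $\|\boldsymbol x_i-\boldsymbol x_{\mathcal H}\|^2>9D$. Regard them as malicious. By Proposition A.1, the mean of the other honest clients is within distance 1 of $\boldsymbol x_{\mathcal H}$. With these clients as the honest set, the input is $(3\sqrt D+1,\,8/7)$-admissible. Theorem 3.2, applied with $2f$ in place of $f$, gives squared error $O(D^{1/K})$. □

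### A.4 Proof of Theorem 3.6

Write $\nabla_t=\nabla\mathcal L_{\mathcal H}(\boldsymbol\theta^{(t)})$. Summing the smoothness inequality over the rounds gives
$$\sum_t\|\nabla_t\|^2\le\frac{2\Delta}\gamma-(1-\gamma L)\sum_t\|\hat{\boldsymbol m}^{(t)}\|^2+\sum_t\|\hat{\boldsymbol m}^{(t)}-\nabla_t\|^2. \tag{10}$$

**(a)** This follows from (10) and Theorem 3.2.

**(b)** We follow the usual analysis of momentum (Karimireddy et al., 2021). Put $\alpha=1-\beta$. We may assume $r\le N$, so that $\Phi\le30f$.

An honest momentum is a combination of past true gradients, with nonnegative coefficients of sum at most 1, plus a noise term $\boldsymbol\xi_i$ with $\mathbb E\|\boldsymbol\xi_i\|^2\le\alpha\sigma^2$. Let $Y$ be the honest average of $\|\boldsymbol\xi_i\|^2$. The momenta are admissible with parameters
$$\lambda'=2\lambda+2Y,\qquad \zeta'^2=2\zeta^2+2NY.$$
A weighted geometric mean is at most its larger term, and $30\varepsilon\zeta^2\le\Phi^K\lambda$. Therefore
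$$\max\{\lambda',\ \lambda'^{1-1/K}(30\varepsilon\zeta'^2)^{1/K}\}\le\max\{\Phi\lambda',\ 30\Phi^{1-K}\varepsilon\zeta'^2\}\le2\Phi\lambda+60fY.$$
Theorem 3.2 now gives
$$\mathbb E\|\hat{\boldsymbol m}^{(t)}-\boldsymbol m_{\mathcal H}^{(t)}\|^2\le2\mathcal E_K+O(\varepsilon f\alpha\sigma^2/\eta^3). \tag{11}$$

Let $\boldsymbol\delta_t=\boldsymbol m^{(t)}_{\mathcal H}-\nabla_t$. Then
$$\boldsymbol\delta_{t+1}=\beta(\boldsymbol\delta_t+\nabla_t-\nabla_{t+1})+\alpha(\boldsymbol g_{\mathcal H}^{(t+1)}-\nabla_{t+1}).$$
By (A3), convexity of the squared norm, and $\gamma L=\alpha/2$,
$$\mathbb E\|\boldsymbol\delta_{t+1}\|^2\le\beta\,\mathbb E\|\boldsymbol\delta_t\|^2+\frac\alpha4\mathbb E\|\hat{\boldsymbol m}^{(t)}\|^2+\frac{\alpha^2\sigma^2}n .$$
Since $\|\nabla_1\|^2\le2L\Delta$, we also have $\mathbb E\|\boldsymbol\delta_1\|^2\le2L\Delta+\alpha^2\sigma^2/n$. Summing yields
$$\sum_t\mathbb E\|\boldsymbol\delta_t\|^2\le\frac{2L\Delta}\alpha+\frac14\sum_t\mathbb E\|\hat{\boldsymbol m}^{(t)}\|^2+\frac{T\alpha\sigma^2}n. \tag{12}$$
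In (10), bound $\|\hat{\boldsymbol m}^{(t)}-\nabla_t\|^2$ by $2\|\hat{\boldsymbol m}^{(t)}-\boldsymbol m_{\mathcal H}^{(t)}\|^2+2\|\boldsymbol\delta_t\|^2$, and insert (11) and (12). The total coefficient of $\sum_t\mathbb E\|\hat{\boldsymbol m}^{(t)}\|^2$ is nonpositive because $\gamma L\le1/2$. Dividing by $T$ proves (b).

**(c)** Give each client, honest or malicious, the loss $\mathcal L_i(\boldsymbol\theta)=\|L\boldsymbol\theta-\boldsymbol x_i\|^2/(2L)$, where $\boldsymbol x_i$ is its update in Theorem 3.3. The gradients $L\boldsymbol\theta-\boldsymbol x_i$ are admissible at every $\boldsymbol\theta$.

Suppose that all models so far are constant vectors. Then each momentum is a common constant vector minus a common multiple of $\boldsymbol x_i$. Together with the retained labels, this is a regular state of radius 1. By Lemma A.3, the labels stay regular and the aggregate is a constant vector, so the next model is one too.

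By induction, every $\boldsymbol\theta^{(t)}$ is a constant vector. Hence $\|\nabla_t\|^2=\|L\boldsymbol\theta^{(t)}-\boldsymbol x_{\mathcal H}\|^2$ is at least (2). □

### A.5 Proof of Proposition 4.1

The honest deviations have norm at most $\zeta$, and $\Sigma_{\mathcal H}\preceq(\zeta^2/n)I$. The squared distances are $\zeta^2/2$ between two malicious updates, $3\zeta^2/2$ between a malicious and an honest update, and $2\zeta^2$ between two honest updates. Coordinate $0$ of $\boldsymbol x_{\mathcal H}$ is zero.

`NNM` replaces each update by the mean of the $n$ updates nearest to it. These always include all $f$ malicious updates. Every mixed vector thus has the value $f\zeta/(2n)$ in coordinate $0$. Each of the four listed rules preserves this common value, so its error is at least $\varepsilon^2\zeta^2/4$.

The gather score of `GatScHA` is the inverse squared distance to the $(n-1)$-st nearest other client. It equals $2/(3\zeta^2)$ for malicious clients and $1/(2\zeta^2)$ for honest ones. The rule keeps the $n$ highest scores, which include all malicious clients.

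The scatter score is the standard deviation of the $f$ nearest updates, the client's own included. Squared distances in a malicious client's neighborhood equal $\zeta^2/2$. In an honest client's neighborhood they are at most $3\zeta^2/2$. So an honest scatter score is at most $\sqrt3$ times a malicious one.

Weights are products of the two scores. An honest weight is therefore at most $3\sqrt3/4\le4/3$ times a malicious weight, and the malicious clients receive a share of at least $3f/(4n)$. Coordinate $0$ of the output is at least $3\varepsilon\zeta/8$, and its square exceeds $\varepsilon^2\zeta^2/8$. □
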